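# On the Exact Moment Threshold for Containment of Adaptive Metropolis-within-Gibbs Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

For exponentially tailed targets on $\mathbb R^d$, Bai, Roberts and Rosenthal obtain ergodicity of adaptive random scan Metropolis-within-Gibbs from Diminishing Adaptation and the condition $\Lambda>d/(e-1)$. Here $\Lambda$ is the decay rate of the target times the smallest truncated first moment of the proposals. We determine how far this condition can be weakened. If the truncation is finite and their tail and positivity assumptions hold uniformly, then $\Lambda\ge d/e$ implies Containment, and in every dimension no smaller constant does. For $d\ge2$, a constant of at least $(d-1)/(2e)$ is needed even for elliptical Laplace targets. For $d\ge2$ and constants below $(d-1)/e$, no rate of adaptation short of summability guarantees ergodicity. Given any non-summable sequence $\epsilon_n$, we construct a smooth target and an algorithm which changes its kernel at time $n$ with probability at most $\epsilon_n$, uses kernels with a common spectral gap, and escapes to infinity with positive probability.

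## 1 Introduction

An adaptive Metropolis-within-Gibbs algorithm updates one coordinate at a time and revises its proposals as it runs. By a theorem of Roberts and Rosenthal [11], it is ergodic if it satisfies Diminishing Adaptation and Containment. The first condition is under the user's control, while the second depends on the tails of the target.

Bai, Roberts and Rosenthal (BRR) [2, Theorem 6.2] treat targets which, at each distant point, decay exponentially along some coordinate. Their method comes from the non-adaptive analysis of Fort *et al.* [5]. It requires a normalised first moment $\Lambda$ of the proposals to exceed $d/(e-1)$, and BRR conclude that ergodicity depends on the dimension. Łatuszyński *et al.* [7] extend the approach to adaptive selection probabilities. Separately, BRR give a Summable Adaptive Condition, $\sum_n\mathbf P(\Gamma_n\ne\Gamma_{n-1})<\infty$, which needs no moment bound.

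These conditions are only sufficient, which leaves two questions. Is the factor $d$ really needed? And can a smaller moment be offset by adapting rarely? The counter examples of [2] and [7] have polynomial tails, and the theory of increasingly rare adaptation in [3] assumes simultaneous drift conditions, so these works answer neither question. We know of no earlier lower bound on the moment required here.

The constant we find has a simple interpretation. A proposal that raises $U=-\log\pi$ by $t$ raises it on average by $te^{-t}\le1/e$. The $d$ coordinates can therefore gain at most $d/e$ per $d$ iterations, while only one coordinate is obliged to lose $\Lambda$. We show that adaptation can collect almost all of this gain and pass it to the losing coordinate. The mechanism is in the spirit of the ratchets of statistical physics [8]. Our adaptation rules are adversarial, and our proposals are symmetric but not unimodal.

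Section 2 fixes the notation and assumptions, and Section 3 proves that $\Lambda\ge d/e$ suffices under them. Section 4 shows that $d/e$ is optimal, and that order $d$ is needed for log-concave targets. Section 5 shows that for $d\ge 2$ and constants below $(d-1)/e$, summability cannot be replaced by any non-summable rate.

## 2 Preliminaries

Let $\pi(x)\propto e^{-U(x)}$ be a density on $\mathbb R^d$. A parameter $\gamma\in\mathcal Y$ specifies symmetric densities $q_{1,\gamma},\dots,q_{d,\gamma}$ on $\mathbb R$. The kernel $P_\gamma$ picks $i$ uniformly, draws $z\sim q_{i,\gamma}$, and moves from $x$ to $x+ze_i$ with probability $1\wedge e^{U(x)-U(x+ze_i)}$.

A *strategy* is any rule for choosing $\Gamma_n$ from the past and from independent randomness. Then $X_{n+1}\sim P_{\Gamma_n}(X_n,\cdot)$. The algorithm is *ergodic* if $\|\mathcal L(X_n)-\pi\|\to0$ in total variation from every starting point.

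**Definition 2.1 (Containment).** For every $\epsilon>0$, the times $\inf\{k\ge1:\|P_{\Gamma_n}^k(X_n,\cdot)-\pi\|\le\epsilon\}$, $n\ge0$, are bounded in probability.

**Definition 2.2 (Diminishing Adaptation).** $D_n:=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0$ in probability.

**Theorem 2.1 ([11]).** *Containment and Diminishing Adaptation together imply ergodicity.*

**Assumption 2.1 (Exponential tail).** $U$ is bounded on compact sets, and there are $\beta>0$ and $1/\beta\le\delta<\Delta<\infty$ with the following property. For every $\eta>0$, each $x$ outside some bounded set has a coordinate $i$ such that, for all $z\in[\delta,\Delta]$,
$$U(x)-U(x-\operatorname{sign}(x_i)ze_i)\ge\beta z-\eta,\qquad U(x+\operatorname{sign}(x_i)ze_i)-U(x)\ge\beta z-\eta. \tag{1}$$

**Assumption 2.2 (Local positivity).** The densities $q_{i,\gamma}$ have a common positive lower bound on a common neighbourhood of $0$.

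The quantity we study is
$$\Lambda:=\beta\,\inf_{i,\gamma}\int_\delta^\Delta z\,q_{i,\gamma}(z)\,dz .$$
Condition (37) of [2] is $\Lambda>d/(e-1)$.

*Remark 2.1.* BRR state these assumptions without uniformity in $z$ or $\gamma$, and allow $\Delta=\infty$. Our positive result concerns the versions above. Our counter examples satisfy both versions. In each of them the derivative of $U$ along the coordinate used in (1) is bounded, so the subsequential limits in [2, (36)] exist by the Arzelà–Ascoli theorem.

We shall use two elementary lemmas.

**Lemma 2.2.** *Let $Z_n$ be an adapted process with increments bounded by $C$, and let $v,h>0$. Let $\tau$ be the first $n$ with $Z_n<Z_0-h+vn$. If the conditional mean increment is at least $2v$ before $\tau$, then $\mathbf P(\tau<\infty)\le e^{-ch}$, where $c=c(C,v)>0$.*

Proof: For small $c$, the process $\exp(-c(Z_n-Z_0-vn))$ stopped at $\tau$ is a supermartingale. □

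**Lemma 2.3.** *Let $f_1(t,a),\dots,f_k(t,a)$ be real analytic, with $t\in\mathbb R$ and $a$ ranging over a compact subset of a Euclidean space. Suppose that $1,f_1(\cdot,a),\dots,f_k(\cdot,a)$ are linearly independent for each $a$. Fix a compact interval $I$ and $M,\eta,\rho>0$. Then the following holds for all large $N$. For every $a$ and every $c\in\mathbb R^k$, each subinterval of $I$ of length $\rho$ contains a $t$ such that $Nf_j(t,a)$ is within $\eta$ of $c_j$ modulo $M$ for all $j$.*

Proof: Otherwise there are failures with $N_n\to\infty$, $a_n\to a$ and $c_n\to c$ modulo $M$, whose subintervals all contain a fixed non-degenerate interval $I'$.

For a nonzero integer vector $(h_j)$, the functions $G_n=\sum_jh_jf_j(\cdot,a_n)$ converge in $C^2(I')$ to a non-constant analytic function $G$. Integrating by parts away from the finitely many zeros of $G'$ gives $\int_{I'}e^{\mathrm i\lambda N_nG_n}dt\to0$ for each $\lambda\neq0$.

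By Weyl's criterion, if $t$ is uniform on $I'$, then $(N_nf_j(t,a_n))_j$ modulo $M$ converges in law to the uniform distribution on the torus. That distribution charges every neighbourhood of $c$, which is a contradiction. □

## 3 A Sufficient Moment Condition

We use the test function of [2] and [5], with a tighter estimate.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that $\Lambda\ge d/e$. Then there are $C<\infty$, $\rho<1$ and a locally bounded function $V$ such that $\|P_\gamma^n(x,\cdot)-\pi\|\le CV(x)\rho^n$ for all $x,\gamma,n$. Containment holds for every strategy, so Diminishing Adaptation implies ergodicity.*

Proof: First apply (1) repeatedly with $z=\delta$ and $\eta=\beta\delta/2$. Each step lowers $U$ by at least $\beta\delta/2$. The path stays in a bounded part of $x+\delta\mathbb Z^d$, so it must reach the exceptional bounded set. Hence
$$U(x)\ge\beta|x|/2-\text{const}. \tag{2}$$

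Normalise $U\ge0$ and put $V=e^{sU}$ with $0<s<1$. Then
$$d\Big(\frac{P_\gamma V(x)}{V(x)}-1\Big)=\sum_{j=1}^d\int h_s\big(U(x+ze_j)-U(x)\big)q_{j,\gamma}(z)\,dz,\qquad h_s(t)=(e^{st}-1)(1\wedge e^{-t}).$$
The maximum of $h_s$ is $sc_s$, where $c_s=(1-s)^{1/s-1}\to1/e$ as $s\to0$.

Take $\eta<1$, let $x$ be large, and let $i$ be given by (1). For an inward proposal in coordinate $i$ of length $z\in[\delta,\Delta]$, the value of $h_s$ is at most $-s(\beta z-\eta)+s^2\beta^2\Delta^2/2$. These proposals have $q_{i,\gamma}$-mass at least $\Lambda/(\beta\Delta)$. Bounding $h_s$ by $sc_s$ on all other proposals, we get
$$\frac ds\Big(\frac{P_\gamma V(x)}{V(x)}-1\Big)\le c_s\Big(d-\frac{\Lambda}{\beta\Delta}\Big)-\Lambda+\eta+\frac{s\beta^2\Delta^2}2 .$$
Since $\Lambda\ge d/e$, the right side is negative for small $s$ and $\eta$. Also $P_\gamma V\le(1+sc_s)V$ everywhere. Thus $P_\gamma V\le\lambda V+b$, with $\lambda<1$ and $b$ independent of $\gamma$.

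Fix $R>2b/(1-\lambda)$. The set $\{V\le R\}$ is bounded by (2), and acceptance probabilities are bounded below on bounded sets. So Assumption 2.2 gives an integer $l$, a constant $c>0$ and a probability measure $\nu$ such that $P_\gamma^l(x,\cdot)\ge c\nu$ on $\{V\le R\}$ for all $\gamma$.

By the quantitative Harris theorem [6], applied to $P_\gamma^l$, this drift and minorisation give the geometric bound with constants depending only on $\lambda,b,R,l,c$. Finally, $\mathbf EV(X_n)\le V(X_0)+b/(1-\lambda)$ under every strategy, which gives Containment. □

## 4 Counter Examples

All our examples mix a fixed uniform proposal with an adaptive one, as in [2, Example 6.6]. Given $m>0$ and a large $\Delta$, put
$$\delta=\sqrt\Delta,\qquad p=4m/\Delta,\qquad q_*=\text{the uniform density on }[-\Delta,\Delta].$$
Let $\mathcal Y(m,\Delta)$ consist of all choices $q_i=pq_*+(1-p)\tilde q_i$ in which each $\tilde q_i$ is a symmetric density. We call a move *fixed* or *adaptive* according to the component that proposed it. We write $P_*$ for the kernel with every $q_i=q_*$.

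Assumption 2.2 holds for this family, and
$$\Lambda=\beta m(1-1/\Delta). \tag{3}$$
Fixed moves contribute at least $-(p/d)(\Delta/4)=-m/d$ to the mean increment of $x_1$.

In every example, $\beta$ can be taken as close to $1$ and $\Delta$ as large as we wish. To obtain $\Lambda\ge\Lambda_0$ it is therefore enough to take $m>\Lambda_0$. The next lemma also applies to every example.

**Lemma 4.1.** *Suppose that Assumption 2.1 holds and $\beta(\Delta-1)/4\ge d/e$. Then $P_*^n(x,\cdot)\to\pi$ in total variation, uniformly on bounded sets. Every kernel of $\mathcal Y(m,\Delta)$ is ergodic from every starting point, and these kernels have a common $L^2(\pi)$ spectral gap.*

Proof: Theorem 3.1 applies to the single kernel $P_*$ and gives the first claim.

A reversible geometrically ergodic kernel has norm less than one on mean-zero functions in $L^2(\pi)$ [9]. Since $P_\gamma=pP_*+(1-p)\tilde P$ with $\tilde P$ a $\pi$-reversible kernel, the gap is uniform.

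Each $P_\gamma$ is irreducible and aperiodic. An irreducible Metropolis-within-Gibbs chain is Harris recurrent if its target density is integrable over every translate of every coordinate subspace [10]. This holds here by (2). □

Call a strategy *escaping* if its jumps from each bounded set are bounded, and there are $v>0$ and a set $S$ with $\pi(S)>0$ such that
$$\mathbf P(|X_n|\ge vn\text{ for all }n)\ge1/2\qquad\text{whenever }X_0\in S. \tag{4}$$
An escaping strategy need not satisfy Diminishing Adaptation. The next lemma repairs this.

**Lemma 4.2.** *In the setting of Lemma 4.1, suppose that there is an escaping strategy. Then there is a strategy with Diminishing Adaptation, using only $P_*$ and the kernels of the escaping strategy, such that $\limsup_n\|\mathcal L(X_n)-\pi\|=1$ from every starting point. In particular, Containment fails.*

Proof: Run $P_*$ until the chain enters $S$, which happens almost surely. Then run the escaping strategy until the inequality in (4) fails, counting time from the entry, and repeat. Almost surely some attempt lasts forever. So under this *repeated strategy*, $\liminf|X_n|/n\ge v$ almost surely.

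For each $J\ge1$, choose an integer $\ell_J\ge J$ such that, when the repeated strategy is started from $\pi$, we have $|X_n|\ge vn/2$ for all $n\ge\ell_J$ with probability at least $1-1/J$. Fix an integer $b$ with $v(b-1)/2\ge\Delta+1$.

We define times $0=n_0<n_1<\cdots$. On $[n_{J-1},n_J)$, draw $j$ uniformly from $\{1,\dots,J\}$ and use $P_*$, except during the window
$$[\,n_J-\ell_Jb^{j},\ n_J-\ell_Jb^{j-1}),$$
where a fresh copy of the repeated strategy is run. The states reachable at time $n_{J-1}$ from $|X_0|\le J$ form a bounded set. We may therefore take $n_J$ so large that, from all these states and for every $j$, the law at the start of the window is within $1/J$ of $\pi$.

The $J$ possible windows are disjoint, so $\mathbf P(P_{\Gamma_n}\ne P_*)\le1/J$ on $[n_{J-1},n_J)$. This gives Diminishing Adaptation.

Jumps of $P_*$ have length at most $\Delta$. So for $J\ge|X_0|$, with probability at least $1-2/J$,
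$$|X_{n_J}|\ge\ell_Jb^{j-1}\big(v(b-1)/2-\Delta\big)\ge J .$$
Hence $\|\mathcal L(X_{n_J})-\pi\|\to1$. Containment fails by Theorem 2.1. □

From now on, $g$ is a smooth, even, convex function with $g=0$ on $[-1,1]$ and $g'=1$ on $[2,\infty)$.

### 4.1 Target densities with a periodic factor

**Example 4.3.** Let $\varphi(t)=\cos t+\cos(2t+1)$ and
$$U(x)=\sum_{i=1}^dg(x_i)+W(x),\qquad W(x)=A\sin\big(N\varphi(x_1+\dots+x_d)\big).$$

**Theorem 4.4.** *Let $d\ge1$ and $0<\Lambda_0<d/e$. There are $A,N,m,\Delta$ such that Example 4.3 with the family $\mathcal Y(m,\Delta)$ satisfies Assumptions 2.1 and 2.2 with $\Lambda\ge\Lambda_0$, and some strategy with Diminishing Adaptation has $\limsup_n\|\mathcal L(X_n)-\pi\|=1$ from every starting point. The strategy uses only proposals supported in $[-\Delta,\Delta]$.*

Proof: Fix $m\in(\Lambda_0,d/e)$, and take $\epsilon>0$ so small that
$$a:=(1-3\epsilon)e^{-1-2\epsilon}>m/d .$$
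Put $H=8d/\epsilon$ and choose $A$ with $(H+5)e^{H+3-A}\le1$. At a distant point, the coordinate of largest modulus satisfies (1) with $\beta=1-2A/\delta$. This tends to $1$ as $\Delta\to\infty$.

For each $t$, the functions $1$, $\varphi(t+z)$ and $\varphi(t-z)$ of $z$ are linearly independent. Indeed, comparing Fourier coefficients in a linear relation would make both $e^{2\mathrm it}$ and $e^{2\mathrm i(2t+1)}$ real, whereas $e^{2\mathrm i}$ is not real.

By Lemma 2.3 we can fix $N$ with the following property. For all $x$, $i$ and $w_+,w_-\in[-A,A]$, the open set
$$\{z:\ |W(x+ze_i)-w_+|<\epsilon,\ \ |W(x-ze_i)-w_-|<\epsilon\}$$
meets both $(0,\epsilon)$ and $(H,H+\epsilon)$. A *short* (respectively *long*) proposal *aimed at* $(w_+,w_-)$ draws $z$ uniformly from the first (respectively second) intersection and gives it a random sign.

Let $Z=x_1+f(W(x))$, where $f(w)=(1-\epsilon)w$ for $w\le2$ and $f(w)=-2$ for $w>2$. We choose the densities $\tilde q_i$ according to $w=W(x)$. In each case we bound the mean change of $Z$ under an adaptive move, assuming that $x_1\ge\Delta+2$ and $\Delta\ge H+1$.

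*Case $w\le0$.* Every coordinate uses a short proposal aimed at $(w+1,w+1)$. It raises $U$ by at most $1+2\epsilon$ and $Z$ by at least $1-3\epsilon$. The mean change is at least $a$.

*Case $w>2$.* Every coordinate uses a short proposal aimed at $(0,0)$. It is accepted and raises $Z$ by at least $1$.

*Case $0<w\le2$.* Coordinate $1$ uses a long proposal aimed at $(-H-1,A)$. The forward move is accepted and raises $Z$ by at least $\epsilon H-3$. The backward move lowers $Z$ by at most $H+5$, and is accepted with probability at most $e^{H+3-A}$. The other coordinates use short proposals aimed at $(0,0)$, which lower $Z$ by at most $3$. The mean change is at least
$$\frac1d\Big(\frac{8d-3}2-\frac12-3(d-1)\Big)\ge1 .$$

Since $f(W)\in[-A,2]$, the mean change of $Z$ including fixed moves is at least
$$(1-p)a-m/d-p(A+2).$$
For large $\Delta$ this is a positive number, which we call $2v$. Lemma 2.2 with $h=r/2-A-2$ gives (4) for $S=[r,r+1]\times[0,1]^{d-1}$ and large $r$. Now apply Lemma 4.2. □

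By Theorems 3.1 and 4.4, under Assumptions 2.1 and 2.2 *the condition $\Lambda\ge\Lambda_0$ guarantees ergodicity of all strategies with Diminishing Adaptation if and only if $\Lambda_0\ge d/e$.*

### 4.2 Log-concave target densities

The factor $d$ does not come from the oscillations in Example 4.3.

**Example 4.5.** For $d\ge2$ and small $\kappa>0$, consider the elliptical Laplace target
$$U(x)=|w|,\qquad w_1=x_1,\qquad w_i=x_i/\kappa-\kappa x_1\quad(i\ge2).$$

**Theorem 4.6.** *Let $d\ge2$ and $0<\Lambda_0<(d-1)/(2e)$. There are $\kappa,m,\Delta$ such that Example 4.5 with the family $\mathcal Y(m,\Delta)$ satisfies Assumptions 2.1 and 2.2 with $\Lambda\ge\Lambda_0$, and some strategy with Diminishing Adaptation has $\limsup_n\|\mathcal L(X_n)-\pi\|=1$ from every starting point.*

Proof: We first check the tails. For $i\ge2$ we have $x_i=\kappa(w_i+\kappa w_1)$ and $\partial_iU=w_i/(\kappa|w|)$. If $|w_i|>\kappa|w|$ for some $i\ge2$, then $\operatorname{sign}(x_i)\partial_iU>1$. Otherwise $|w_1|\ge(1-d\kappa^2)|w|$, and $\partial_1U=(w_1-\kappa\sum_{i\ge2}w_i)/|w|$ gives $\operatorname{sign}(x_1)\partial_1U\ge1-2d\kappa^2$. The gradient varies by $O(1/|x|)$ over bounded distances, so (1) holds with $\beta=1-2d\kappa^2$.

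A move by $ze_i$ changes $w$ by $zb_i$, where $b_1=(1,-\kappa,\dots,-\kappa)$ and $b_i=e_i/\kappa$ for $i\ge2$. Choose $m$ and a small $\kappa$ such that

- $\beta m>\Lambda_0$ and $m|b_1|<(d-1)/(2e)$;
- the common angle between $b_1$ and the other $b_i$ is an irrational multiple of a right angle.

Then take $\Delta$ so large that $\Lambda\ge\Lambda_0$ and
$$2c:=\frac1d\Big(\frac{(1-p)(d-1)}{2e}-m|b_1|\Big)>0 .$$

*Reflections.* Reflecting $w$ in $b_i^\perp$ changes only $x_i$ and preserves $U$. This is the over-relaxation move of Adler [1].

The closure of the group generated by these reflections contains $SO(d)$, as in [4]. Indeed, by the irrationality it contains all rotations of the planes spanned by $b_1$ and $b_i$. Its Lie algebra therefore contains every $b_1\wedge b_i$, and taking brackets gives every $b_i\wedge b_j$.

Fix a small $\eta>0$. By compactness there is an $\ell$ such that each unit vector is brought within $\eta$ of $e_1$ by a word of at most $\ell$ reflections.

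To *propose $\pm z$* means to let $\tilde q_i$ be the law of $z$ with a random sign, plus a uniform error in $[-\eta,\eta]$. To *idle* means to do this with $z=0$. The strategy works in rounds. A round starting at $U=r$, with $r$ large, has two phases.

*Steering, for $\lceil\sqrt r\rceil$ steps.* Carry out the word for $w/r$, one reflection at a time. The relevant coordinate proposes plus or minus the displacement of the reflection, and the others idle, until the reflection is accepted. Skip a reflection as soon as it would move $w$ by less than $r^{2/3}$. Once the word is finished, all coordinates idle.

At each step the pending reflection succeeds with probability bounded below. If its displacement in $w$ has length $L\ge r^{2/3}$, the opposite displacement increases $|w|^2$ by $2L^2$. It thus increases $U$ by at least a constant times $r^{1/3}$. So with probability $1-O(1/r)$, the word is completed and no opposite move is accepted.

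All skipped reflections and other displacements add up to $O(r^{2/3})$, and reflections are isometries. Hence $U=r+O(r^{2/3})$ throughout the phase, and $|w-re_1|\le2\eta r$ at its end.

*Climbing, for $\lfloor\eta r\rfloor$ steps.* Coordinate $1$ idles. Each coordinate $i\ge2$ proposes to change $w_i$ by
$$\pm\Big(|w_i|+\sqrt{w_i^2+2|w|+1}\Big).$$
Before the error is added, one sign raises $U$ by exactly $1$ and the other by at least $1$. The mean gain from such a move is therefore at least $1/(2e)-O(\eta)$.

In this phase the increments of $U$ are bounded below. By the acceptance rule, they have conditional mean at most $1/e$ and bounded conditional second moment. Doob's inequality shows that the martingale part of $U$ stays within $r^{2/3}$ with probability $1-O(r^{-1/3})$.

While it does so, $U\le(1+\eta)r$ and $w_1\ge(1-2\eta-\Delta\eta)r$. Hence $\sum_{i\ge2}w_i^2=O(\eta)r^2$, and a fixed move in a coordinate $i\ge2$ changes $U$ by $O(\sqrt\eta)$. The constants in these two bounds depend only on $d,\kappa,\Delta$. By convexity, a fixed move in coordinate $1$ can lower $U$ in only one direction, so it lowers the mean by at most $|b_1|\Delta/4$. The drift of $U$ is thus at least $2c-O(\sqrt\eta)$, which is at least $c$ if $\eta$ is small enough.

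So, with probability $1-O(r^{-1/3})$, a round keeps $U\ge r/2$ and ends with $U\ge(1+c\eta/2)r$. It lasts at most $2\eta r$ steps. The failure probabilities of successive rounds are dominated by a geometric series, whose sum is below $1/2$ if the initial $r$ is large. When all rounds succeed, the elapsed time is at most a constant times $U(X_n)$. The strategy is therefore escaping, and Lemma 4.2 applies. □

## 5 Sharpness of the Summable Adaptive Condition

The strategies of Section 4 adapt at every step during rare windows. We now allow as little adaptation as possible.

If each kernel is ergodic from every point, then $\sum_n\mathbf P(\Gamma_n\ne\Gamma_{n-1})<\infty$ implies ergodicity. This is [2, Lemma 4.1] for finite $\mathcal Y$. In general, freezing the kernel at time $N$ alters the process with probability at most the tail of the series, and the frozen process converges by dominated convergence. The next theorem shows that the kernels of Lemma 4.1 admit no weaker rate condition.

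**Theorem 5.1.** *Let $d\ge2$ and $0<\Lambda_0<(d-1)/e$, and let $\epsilon_n\ge0$ satisfy $\sum_n\epsilon_n=\infty$. There are a smooth target and a family $\mathcal Y(m,\Delta)$ which satisfy Assumptions 2.1 and 2.2, the bound $\Lambda\ge\Lambda_0$ and the conclusions of Lemma 4.1, and for which there exist*

*(a) a strategy with $\mathbf P(\Gamma_n\ne\Gamma_{n-1})\le\epsilon_n$ for all $n$, and*

*(b) a strategy with $D_{n-1}\le\epsilon_n$ surely for all $n$,*

*both satisfying (4) for some $v>0$ and some non-empty open set $S$. Both start from a fixed $\Gamma_0$ and use only proposals supported in $[-\Delta,\Delta]$.*

In particular, ergodicity and the weak law of large numbers both fail, even when $X_0\sim\pi$.

We first build a non-reversible chain that climbs. We then make a reversible kernel imitate it for any prescribed length of time. That kernel offers very many tiny steps, each of which advances a hidden counter whichever sign is drawn. The counter can be set back only when the same step is drawn twice, which is unlikely.

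### 5.1 An auxiliary chain

Let $H$ be a positive integer, $M=4H$, $A>H$ and $0<\omega<1/4$. Let $F:\mathbb R\to[-1,A]$ be smooth and $M$-periodic, with
$$F(u)=u\ \text{ on }[0,H],\qquad F=A\ \text{ on }[H+\omega,M-\omega].$$
The auxiliary chain has states $(\xi,\theta)\in\mathbb R\times\mathbb Z$ and energy $E=\xi+F(\theta-\xi)$. At each step it makes one of the following proposals.

| Move | Probability | Proposal |
|---|---|---|
| pump | $(1-p)(d-1)/d$ | $\theta\to\theta+1$ |
| transfer | $(1-p)/d$ | $\xi\to\xi+z$, with $z$ uniform on $[-2H,2H]$ |
| fixed | $p/d$ | $\xi\to\xi+z$, with $z\sim q_*$ |
| none | $p(d-1)/d$ | stay |

A proposed state with energy $E'$ is accepted with probability $1\wedge e^{E-E'}$.

**Lemma 5.2.** *Let $0<m<(d-1)/e$. One can choose $H,A,\omega$ so that the following holds for every large $\Delta$. There is $v\in(0,1]$ such that, for all large $r$ and all $\xi_0\ge r$,*
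$$\mathbf P(\xi_n\ge r/2+vn\text{ for all }n)\ge 9/10 .$$

Proof: Take $\epsilon>0$ with $a:=(d-1)/(de)-\epsilon>m/d$. Take an integer $\ell\ge1+8d/\epsilon$, and put $H=\ell^2$. Choose $B$ with $Be^{-M}/8-2H\ge d$. Set
$$G=\{u\in[0,H]:\operatorname{dist}(u,\mathbb Z)\ge\omega\},\qquad h(u)=\epsilon(u-H+\ell)_+ .$$
The average of $h$ over $G$ is at most $\epsilon\ell\cdot\ell/H=\epsilon$.

We read $u=\theta-\xi$ modulo $M$. Let $f(u)=u-h(u)\in[0,H]$ on $G$, and $f=-B$ off $G$. Put $Z=\xi+f(u)$. Write $\mu_P$ and $\mu_T$ for the mean change of $Z$ under a pump and under a transfer. A transfer proposes $u'=u-z$, which is uniform modulo $M$. It lies in $G$ with probability $(1-2\omega)/4\ge1/8$.

*Case $u\notin G$.* Here $\mu_P\ge0$. A transfer into $G$ raises $E$ by at most $3H+1\le M$, and raises $f$ by at least $B$. No transfer lowers $f$. So $\mu_T\ge Be^{-M}/8-2H\ge d$.

*Case $u\in G$.* Let $o(1)$ denote terms that vanish uniformly in $u$ as $A\to\infty$ and $\omega\to0$, with $H$ and $B$ fixed.

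The interval $[u-2H,u+2H]$ contains $[0,H]$ and meets no other translate of it by $M\mathbb Z$. A transfer to $u'\in G$ therefore preserves $E$ and changes $Z$ by $h(u)-h(u')$. A transfer leaves $G$ with probability at most $2\omega+e^{3H-A}$, and then changes $Z$ by at most $B+3H$ in modulus. Hence
$$\mu_T\ge h(u)/8-\epsilon/4-o(1).$$
If $u<H-1$, a pump stays in $G$ and raises $E$ by $1$, so $\mu_P\ge(1-\epsilon)/e$. If $u>H-1$, then $F(u+1)=A$, so $\mu_P\ge-o(1)$, while $h(u)\ge8d$.

We can thus fix $A$ and $\omega$ so that $((d-1)\mu_P+\mu_T)/d\ge a$ at every state. Including fixed moves, the drift of $Z$ is at least $(1-p)a-m/d-p(B+H)$, which is positive for large $\Delta$. Since $Z-\xi$ is bounded, Lemma 2.2 finishes the proof. □

### 5.2 The target and the algorithm

Fix $m\in(\Lambda_0,(d-1)/e)$. Take $F$, a large $\Delta\ge2H$, and $v$ from Lemma 5.2. Take $r\ge2\Delta+4$ large enough for that lemma and for
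$$\sum_{n\ge0}e^{A+1}(r/2+vn)^{-2}\le1/10. \tag{5}$$

*Times.* Stage $k\ge0$ is the interval $[\tau_k,\tau_{k+1})$, where $\tau_0=0$. Choose integers $\tau_k<\tau_k'<\tau_k''<\tau_{k+1}$ successively, so that
$$\sum_{\tau_k<n\le\tau_k'}\epsilon_n\ge1,\qquad \Big(1-\tfrac12(1-p)e^{-A-1}\Big)^{\tau_k''-\tau_k'}\le2^{-k-5},\qquad v\tau_{k+1}\ge2R_k+\Delta, \tag{6}$$
where $R_k=r+1+\Delta\tau_k''$. Put $R_{-1}=1$, and note that $R_{k+1}\ge2R_k$.

*Step sizes.* Put
$$K_k=2^{k+5}\tau_{k+1}^2,\qquad J_k=\frac{3^{K_k}-1}2,\qquad I_k=\Big[\frac{2^{-k-5}}{J_k},\frac{2^{-k-4}}{J_k}\Big],\qquad \eta_k=\frac{2^{-k-9}}{\tau_{k+1}} .$$
Every integer $j$ has a unique ternary expansion with digits $-1,0,1$. Let $\nu(j)$ be its number of nonzero digits. Write $|u|_M=\operatorname{dist}(u,M\mathbb Z)$, and let $\phi(s)=e^{(s+2)^2}-e^4$.

**Lemma 5.3.** *There are constants $N_k$ such that the functions $\Phi_k=N_k\phi$ have the following properties.*

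*(i) Some $t_0\in I_0$ satisfies $|\Phi_0(jt_0)-\nu(j)|_M<\eta_0/2$ for all integers $|j|\le J_0$.*

*(ii) For every $k\ge0$, $|s|\le1/2$, $t_k\in I_k$ and $c\in\mathbb Z$, some $t_{k+1}\in I_{k+1}$ satisfies*
$$\big|\Phi_l(s+it_k+jt_{k+1})-c-\nu(i)-\nu(j)\big|_M<\eta_l/2 \tag{7}$$
*for $l\in\{k,k+1\}$ and all integers $|i|\le J_k$, $1\le|j|\le J_{k+1}$.*

*(iii) If $|s|\le1$ and $z\sim q_*$, then $\mathbf P\big(\operatorname{dist}(\Phi_k(s+z),\mathbb Z)<2\eta_k\big)\le10\eta_k$.*

Proof: Consider the functions $t\mapsto\phi(s+it_k+jt)$ with $j\neq0$. The numbers $b_i=s+it_k+2$ are positive and distinct, so the pairs $(j^2,jb_i)$ are distinct. As $t\to\infty$, the functions are therefore unbounded and grow at different rates. Together with $1$, they are linearly independent, so Lemma 2.3 applies with parameter $(s,t_k)$.

If $N_k$ is large, the inequalities (7) for $l=k$ can be solved with $\eta_k/4$ on the right. By uniform continuity, they then hold as stated on a subinterval of $I_{k+1}$ whose length $\rho_k>0$ is independent of $s,t_k,c$. If $N_{k+1}$ is large in terms of $\rho_k$, this subinterval contains a solution for $l=k+1$ as well.

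Property (i) follows in the same way, using $\phi(0)=0$ for $j=0$. For (iii), the proof of Lemma 2.3 shows that the proportion of $[-\Delta-1,\Delta+1]$ on which $\operatorname{dist}(N\phi,\mathbb Z)<2\eta_k$ tends to $4\eta_k$ as $N\to\infty$.

Each $N_k$ only has to exceed finitely many bounds determined by earlier choices, so the $N_k$ can be chosen inductively. □

We need the following smooth functions.

- $\sigma:\mathbb R\to\mathbb R$ equals $j$ on $[j-1/4,j+1/4]$, for each integer $j$.
- $B_k:\mathbb R\to[0,1]$ vanishes within distance $\eta_k$ of $\mathbb Z$, and equals $1$ at distance at least $2\eta_k$ from $\mathbb Z$.
- $\zeta:\mathbb R^{d-1}\to[0,1]$ has compact support and equals $1$ on $[-\Delta-1,\Delta+1]^{d-1}$.
- $\chi_k(t)=\psi(t/R_{k-1})-\psi(t/R_k)$, where $\psi$ is nondecreasing, vanishes on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.

The $\chi_k$ vanish on $(-\infty,1]$, sum to $1$ on $[2,\infty)$, and satisfy $\sum_k|\chi_k'(t)|=O(1/t)$.

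**Example 5.4.** Write $x=(x_1,y)$ and $s=x_2+\dots+x_d$. The target is given by
$$U(x)=\sum_{i=1}^dg(x_i)+\zeta(y)\sum_{k\ge0}\chi_k(x_1)\Big[F\big(\sigma(\Phi_k(s))-x_1\big)+2\log(x_1)\,B_k(\Phi_k(s))\Big]. \tag{8}$$

Choose $\iota_k>0$ so small that
$$\tau_{k+1}\iota_k\le2^{-k-4},\qquad \tau_{k+1}\iota_k\max_{[-1,1]}|\Phi_l'|\le\eta_l/8\quad\text{for all }l\le k+1. \tag{9}$$
Given $t_k$, a *generation $k$ step* draws a label $a$ uniformly from $\{0,\dots,K_k-1\}$. It proposes $\pm3^at_k$ with a random sign, plus a uniform error in $[-\iota_k,\iota_k]$. Call its density $Q_k$.

Take $t_0$ from Lemma 5.3(i). At time $\tau_k$, the algorithm reads the current $s$ and lets $c$ be the integer nearest to $\Phi_k(s)$. It takes for $t_{k+1}$ the first rational in $I_{k+1}$, in a fixed enumeration, that satisfies (7). If $|s|>1/2$, it takes a default value in $I_{k+1}$.

At time $n$ in stage $k$, the density $\tilde q_1$ is uniform on $[-2H,2H]$, and
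$$\tilde q_i=(1-\lambda_n)Q_k+\lambda_nQ_{k+1}\qquad(i\ge2).$$
Here $\lambda_{\tau_k}=0$, and $\lambda_n=1$ for $\tau_k'\le n<\tau_{k+1}$. On $(\tau_k,\tau_k']$ there are two versions:

(a) $\lambda_n$ jumps from $0$ to $1$ at an independent random time, which equals $n$ with probability proportional to $\epsilon_n$;

(b) $\lambda_n-\lambda_{n-1}$ is proportional to $\epsilon_n$.

*Remark 5.1.* The logarithmic term in (8) makes fixed moves in $y$ be accepted with summable probabilities. A similar device appears in the non-Harris example of [10]. Here, by contrast, every individual kernel is Harris recurrent.

Proof of Theorem 5.1: The kernel does not change at the boundary between two stages. So the bounds in (a) and (b) follow from the first inequality in (6).

*Tails.* If some coordinate of $y$ is large enough, then $\zeta$ vanishes within distance $\Delta$, and both differences in (1) equal $z$ for that coordinate. The same holds for coordinate $1$ if $x_1$ is large and negative.

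It remains to consider $x_1\to+\infty$. The terms of (8) involving $F$ have their sum in $[-1,A]$. The terms involving $B_k$ have $x_1$-derivative $O(\log x_1/x_1)$. Thus (1) holds with $\beta=1-(A+1)/\delta$. Since $A$ does not depend on $\Delta$, for large $\Delta$ we get $\Lambda\ge\Lambda_0$ from (3), and Lemma 4.1 applies.

*Coupling.* Let $S=\{x:\ r<x_1<r+1,\ \sum_{i\ge2}|x_i|<\iota_0\}$, and let $X_0\in S$. Start the auxiliary chain at $(X_{0,1},0)$. Drive both chains with the same choices of coordinate and mixture component, the same proposals in coordinate $1$, and the same acceptance variables. Adaptive moves in coordinates $i\ge2$ correspond to pumps.

Call any of the following a *failure*:

1. $\xi_n<r/2+vn$ for some $n$;
2. a label of some generation is drawn twice;
3. the auxiliary chain accepts no pump during some interval $[\tau_k',\tau_k'')$;
4. the algorithm accepts a fixed move in a coordinate $i\ge2$.

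We show by induction on time that, until a failure occurs, $X_{n,1}=\xi_n$ and the two chains accept the same moves.

Consider a time $n$ in stage $k$, before any failure. Labels are not repeated, so the definition of $I_k$ and (9) give $\sum_{i\ge2}|x_i|<1/2$. This holds both at the current point and at a proposed pump point. By (6), the only functions $\chi_l$ that can be nonzero at the current or proposed value of $x_1$ are $\chi_k$ and $\chi_{k+1}$. If $n<\tau_k''$, only $\chi_k$ can be nonzero.

We claim that
$$|\Phi_l(s)-\theta|_M<\eta_l\qquad\text{for }l=k,\text{ and also for }l=k+1\text{ if }n\ge\tau_k''. \tag{10}$$
Here $\theta=\theta_n$ at the current point, and $\theta=\theta_n+1$ at a proposed pump point.

Let $s_k$ be the value of $s$ at time $\tau_k$. Adding up the steps made since then gives
$$s=s_k+it_k+jt_{k+1}+\text{errors},\qquad \theta=\theta_{\tau_k}+\nu(i)+\nu(j),$$
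with $|i|\le J_k$ and $|j|\le J_{k+1}$.

Suppose first that $j\ne0$. By (10) at time $\tau_k$, the integer $c$ used to select $t_{k+1}$ equals $\theta_{\tau_k}$ modulo $M$. The errors come from generations $k$ and $k+1$, and change $\Phi_l$ by at most $\eta_l/4$ by (9). So (7) gives (10).

Suppose now that $j=0$. Then $n<\tau_k''$, because failure 3 has not occurred, so only $l=k$ is needed. If $k\ge1$, add up the steps made since $\tau_{k-1}$ instead. They belong to generations $k-1$ and $k$. At least one of them belongs to generation $k$, again because failure 3 has not occurred. The preceding argument, with (7) for stage $k-1$, then gives (10). If $k=0$, use Lemma 5.3(i) and (9), counting the initial value of $s$ as a further error. This proves the claim.

By (10), whenever $\chi_l(x_1)\ne0$ we have $B_l(\Phi_l(s))=0$ and $\sigma(\Phi_l(s))\equiv\theta$ modulo $M$. So (8) reduces to
$$U=\text{const}+x_1+F(\theta-x_1).$$
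This holds at the current point, at a proposed pump point, and at a point proposed in coordinate $1$. The acceptance probabilities of the two chains therefore agree, which completes the induction.

*Probability of failure.* Failure 1 has probability at most $1/10$, by Lemma 5.2. Generation $k$ is used only before time $\tau_{k+1}$, so failure 2 has probability at most $\sum_k\tau_{k+1}^2/K_k=1/16$. At each step the auxiliary chain accepts a pump with probability at least $(1-p)e^{-A-1}/2$. So failure 3 has probability at most $1/16$, by (6).

Finally, consider a fixed proposal in $y$ at time $n$ in stage $k$, before any failure. By Lemma 5.3(iii), both $B_k(\Phi_k)$ and $B_{k+1}(\Phi_{k+1})$ equal $1$ at the proposed point, except with probability $10(\eta_k+\eta_{k+1})$. When they do, $U$ increases by at least $2\log\xi_n-A-1$. By (5), the probability that the first failure is of type 4 is at most
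$$\sum_k10\eta_k\tau_{k+1}+\frac1{10}<\frac1{16}+\frac1{10}.$$

The four bounds add up to less than $1/2$. If no failure occurs, then $X_{n,1}=\xi_n\ge vn$ for all $n$. □

## 6 Conclusions and Discussion

The dependence on dimension in the condition of [2] is a property of the algorithms themselves. Under Assumptions 2.1 and 2.2, the constant $d/(e-1)$ can be lowered to $d/e$ and no further. Restricting to log-concave targets leaves the optimal constant between $(d-1)/(2e)$ and $d/e$ for $d\ge 2$.

The moment condition and the Summable Adaptive Condition also leave little room for a compromise. For $d\ge2$, impose any non-summable bound on the frequency or the size of the adaptations. By Theorem 5.1, the optimal constant over all targets then falls by at most $1/e$. Once the probabilities of a change are summable, ergodic kernels need no moment condition at all.

We have not determined the exact constant for log-concave targets, or under a prescribed adaptation rate. The target in Theorem 5.1 depends on the sequence $\epsilon_n$ and has unbounded derivatives, and the algorithm uses infinitely many kernels. None of our examples decides whether a smaller moment suffices when the adaptive proposals are required to be Gaussian.
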